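# Exact and Fast Rates for Anytime Minimax Excess Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax excess risk optimization (MERO) looks for one model whose excess risk is small on each of $m$ distributions. For convex risks, losses in $[0,1]$, gradient bound $G$ and domain size $D$ with $DG\ge1$, Zhang et al. (2024) gave an anytime algorithm whose duality gap after $t$ rounds is $O(DG(\ln^2t+\sqrt{\ln m}\,\ln^{3/2}t)/\sqrt t)$. We determine the minimax rate under the same assumptions, up to constant factors. It is $(DG+\sqrt{\ln m})/\sqrt t$ in expectation, and
$$\frac{DG+\sqrt{\ln(m/\delta)}}{\sqrt t}+\frac{DG\ln(1/\delta)}{t}$$
at confidence $1-\delta$. We then give a single-loop algorithm that goes below this worst-case rate when the losses are curved. For exp-concave losses in dimension $d$, its gap is $O(\sqrt{\phi^*\ln(m/\delta)/t}+(d\ln t+\ln(m/\delta))/t)$, where $\phi^*$ is the unknown optimal value. This answers a question of Zhang et al. The leading term is optimal and, unlike the known bound for empirical MERO, does not depend on the dimension.

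## 1 Introduction

A model deployed on several populations has to be judged on all of them. Group distributionally robust optimization (GDRO) uses the largest risk (Sagawa et al., 2020), which the noisiest population can determine by itself. Agarwal and Zhang (2022) instead count only the part of each risk that a better model could remove. Given distributions $P_1,\dots,P_m$, a domain $\mathcal W$ and a loss $\ell$, write
$$R_i(w)=\mathbb E_{z\sim P_i}\ell(w;z),\qquad R_i^*=\min_{w\in\mathcal W}R_i(w),\qquad \mathcal E_i(w)=R_i(w)-R_i^*.$$
MERO is the problem
$$\phi^*=\min_{w\in\mathcal W}\max_{i\in[m]}\mathcal E_i(w)=\min_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{\phi(w,q)=\sum_{i=1}^mq_i\mathcal E_i(w)\Big\},\tag{1}$$
where $\Delta_m$ is the probability simplex.

Zhang et al. (2024) solve (1) by stochastic mirror descent (SMD), drawing one sample from every distribution in each round. Let $K=DG\ge1$. Their main result (Theorem 2 there) bounds the duality gap at every round $t$ by
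$$O\big(K(\ln^2t+\sqrt{\ln m}\,\ln^{3/2}t)/\sqrt t\big).\tag{2}$$
For a known horizon, their multi-stage method gives $O(K\sqrt{\ln(m/\delta)/t})$. Restarts make that method anytime, so the powers of $\ln t$ in (2) are easy to remove. Two harder questions remain. Must $K$ multiply $\sqrt{\ln(m/\delta)}$? And can stochastic approximation achieve the fast rates known for empirical MERO under the squared loss? Zhang et al. list the second question as open.

We answer the first question by finding the exact rate (Theorems 1 and 3). The difficulty is that only the risks are assumed convex. The individual losses need not be, and the noise in the analysis of SMD is then of size $K$. Two arguments deal with this.

- We run many copies of SMD on random selections from the *same* samples. We show that one of the copies escapes the Gaussian part of the noise (Lemma 1).
- We show that an overestimate of $R_i^*$ is harmless unless the solver would have selected distribution $i$ (Lemma 4). Hence the term $K\ln(1/\delta)/t$ in our rate does not involve $m$.

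We answer the second question with a single-loop algorithm (Theorem 4 and Corollary 5). It estimates no $R_i^*$ and does not need to know $\phi^*$. Its rate moves from $1/\sqrt t$ to $(\ln t)/t$ as $\phi^*$ decreases, and the dependence on $\phi^*$, $m$ and $\delta$ is optimal (Theorem 6).

## 2 Related Work

For GDRO with convex losses, no-regret dynamics achieve a sample complexity of $O((K^2+m\ln m)/\epsilon^2)$ (Haghtalab et al., 2022; Soma et al., 2022; Zhang et al., 2023). Soma et al. prove a lower bound of $\Omega((K^2+m)/\epsilon^2)$, and Bai et al. (2025) allow a varying number of samples per round. These methods do not face the unknown offsets $R_i^*$. In classification with bounded noise, Hanashiro et al. (2026) show that such unknown benchmarks increase the sample complexity.

Work on MERO has taken three routes.

1. Agarwal and Zhang (2022) analyze the empirical minimizer. For the squared loss, their error bound has the form $\sqrt{\phi^*H/t}+H/t$, where $H$ includes the log-covering number of the model class.
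2. Yu et al. (2024) accelerate the solution of the empirical problem by variance reduction.
3. Zhang et al. (2024) optimize the population problem directly. Gu and Xu (2024) give a zeroth-order variant with suffix averaging, whose $O(1/\sqrt t)$ rate has dimension-dependent constants.

Several of our tools have precedents. Classical confidence boosting (Schapire, 1990; see also Mehta, 2017; Davis et al., 2021) uses disjoint samples, which multiplies the sample size by $\ln(1/\delta)$. Fitting on resamples and keeping the best fit is the "bumping" heuristic of Tibshirani and Knight (1999). Lemma 1 is a guarantee of this kind for martingales, in the spirit of reverse hypercontractivity (Mossel et al., 2013). The coupling in Lemma 4 is related to the sampling arguments of Clarkson (1995) and Gärtner and Welzl (2001). The ghost iterates in Lemma 3 are due to Nemirovski et al. (2009). Competing against group-specific online learners appears in Blum and Lykouris (2020). Fast rates are derived from regret bounds and variance conditions in Kakade and Tewari (2008) and Koolen et al. (2016).

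## 3 Optimal Stochastic Approximation of MERO

We fix the setting, describe a method for a known horizon, and then make it anytime.

### 3.1 Preliminaries

Let $\nu$ be $1$-strongly convex on $\mathcal W$ with respect to a norm $\|\cdot\|$. Let $B_w$ be its Bregman distance and $o$ its minimizer. We use the assumptions of Zhang et al. (2024).

**Assumption 1.** The domain $\mathcal W$ is convex and compact, and every $R_i$ is convex.

**Assumption 2.** $B_w(w,o)\le D^2$ for all $w\in\mathcal W$.

**Assumption 3.** $\|\nabla\ell(w;z)\|_*\le G$ for all $w$ and $z$. As usual, $\nabla R_i(w):=\mathbb E_{z\sim P_i}\nabla\ell(w;z)$ is a subgradient of $R_i$ at $w$.

**Assumption 4.** $0\le\ell(w;z)\le1$ for all $w$ and $z$.

Throughout, $m\ge2$, $\delta\in(0,1/2]$, $K=DG$ and $L=\ln(m/\delta)$. The letters $C$ and $c_0$ denote positive absolute constants, and $C_r$ depends only on $r$. A *round* is an independent draw $\mathbf z=(z^{(1)},\dots,z^{(m)})$ from $P_1\times\dots\times P_m$. For $q\in\Delta_m$, put $R_q=\sum_iq_iR_i$ and $V(q)=\min_wR_q(w)$. The primal error and the duality gap are
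$$\epsilon_{\rm p}(w)=\max_i\mathcal E_i(w)-\phi^*,\qquad \epsilon_\phi(w,q)=\max_i\mathcal E_i(w)-\min_{u\in\mathcal W}\phi(u,q).$$
They satisfy $0\le\epsilon_{\rm p}(w)\le\epsilon_\phi(w,q)\le1$.

For a horizon $n$, let $\eta_w=D/(G\sqrt n)$. Mirror descent driven by vectors $g_1,\dots,g_n$ starts at $u_1=o$ and sets $u_{j+1}=\arg\min_{u\in\mathcal W}\{\eta_w\langle g_j,u\rangle+B_w(u,u_j)\}$. By Lemma 2.1 of Nemirovski et al. (2009), every $u\in\mathcal W$ satisfies
$$\sum_{j=1}^n\langle g_j,u_j-u\rangle\le\frac{D^2}{\eta_w}+\frac{\eta_w}2\sum_{j=1}^n\|g_j\|_*^2.\tag{3}$$
The right side is at most $\frac32K\sqrt n$ if all $\|g_j\|_*\le G$, and at most $3K\sqrt n$ if all $\|g_j\|_*\le2G$. By Assumption 2, $\mathcal W$ has diameter at most $2\sqrt2D\le3D$.

### 3.2 A Multi-Stage Approach with Replicas

The method has three integer parameters $n$, $k$ and $M$. To run *$M$ replicas* of an $n$-step procedure, split $kn$ fresh rounds into $n$ blocks of size $k$. At step $j$, each replica independently picks one round of block $j$ uniformly at random. Each replica thus sees i.i.d. data, and all replicas share the blocks.

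The subroutine $\mathrm{Value}(q)$ estimates $V(q)$. It runs $M$ replicas of mirror descent with gradients $\sum_iq_i\nabla\ell(\cdot\,;z^{(i)})$ and averages the iterates of each. It then estimates $R_q$ at these $M$ averages by sample means over $n$ fresh rounds. It returns the smallest estimate, denoted $\widehat V(q)$. Parallel calls share their rounds but make independent picks.

**Stage 1: Estimating the minimal risks.** Set $c_i=\widehat V(e_i)$ for all $i$, where $e_i$ is the $i$-th unit vector. The $c_i$ lie in $[0,1]$ and are mutually independent.

**Stage 2: Playing the game.** Attach to each round an independent vector $\gamma$ of $m$ i.i.d. standard Gumbel variables. Let $\eta_q=\sqrt{(\ln m)/n}$. Run $M$ replicas of the following procedure, starting from $w_1=o$. On picking $(\mathbf z_j,\gamma_j)$, select
$$i_j=\arg\max_{i\in[m]}\Big\{\eta_q\sum_{s<j}\big[\ell(w_s;z_s^{(i)})-c_i\big]+\gamma_{j,i}\Big\},\tag{4}$$
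and take a mirror descent step with $g_j=\nabla\ell(w_j;z_j^{(i_j)})$. Replica $b$ outputs $\bar w^b=\frac1n\sum_jw_j$ and $\bar q^b=\frac1n\sum_je_{i_j}$.

**Stage 3: Selecting a replica.** Call $\mathrm{Value}(\bar q^b)$ for all $b$. On the last $n$ rounds of these calls, also compute sample means $\widehat R_i(\bar w^b)$. Return the pair $(\bar w^b,\bar q^b)$ that minimizes
$$\widehat\epsilon_b=\max_{i\in[m]}\big[\widehat R_i(\bar w^b)-c_i\big]-\widehat V(\bar q^b)+\langle\bar q^b,c\rangle.\tag{5}$$

All ties are broken toward the smallest index. The three stages use $(3k+2)n$ rounds.

### 3.3 An Anytime Approach

> **Algorithm 1.** For $n=1,2,4,\dots$, run one *epoch*, consisting of Stages 1–3 on fresh rounds. At round $t$, report the output $(\bar w_t,\bar q_t)$ of the last completed epoch. Before the first epoch ends, report any pair.

Write $\mu=\min\{m,n+1\}$ and
$$\varrho(t,\delta)=\frac{K+\sqrt{\ln(m/\delta)}}{\sqrt t}+\frac{K\ln(1/\delta)}t.$$

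**Theorem 1.** *Let Assumptions 1–4 hold and fix an integer $r\ge4$. In the epoch with parameter $n$, use*
$$k=12r,\qquad M=\big\lceil(18r^2)^2(30\mu/\delta_n)^{4/r}\big\rceil .$$

*(a) If $\delta_n=1/\mu$, then $\mathbb E\,\epsilon_\phi(\bar w_t,\bar q_t)\le C_r(K+\sqrt{\ln m})/\sqrt t$ for all $t$.*

*(b) If $\delta_n=\delta$, then for each $t$, with probability at least $1-\delta$, $\epsilon_\phi(\bar w_t,\bar q_t)\le C_r\,\varrho(t,\delta)$.*

*(c) If $\delta_n=\delta/(2\log_2^2(2n))$, then with probability at least $1-\delta$, simultaneously for all $t$,*
$$\epsilon_\phi(\bar w_t,\bar q_t)\le C_r\big(\varrho(t,\delta)+\sqrt{\ln\ln(3t)/t}\big).$$

**Remark 1.** A round costs $O(mM^2)$ loss evaluations, gradient evaluations and mirror steps. This is $O_r(m\,(\mu/\delta_n)^{8/r})$, compared with $O(m)$ for Zhang et al. (2024). The exponent $8/r$ can be made arbitrarily small. Without replicas the cost is $O(m)$, and the following bound still improves on (2).

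**Theorem 2.** *Let Assumptions 1–4 hold and take $k=M=1$. For each $t$ and $\delta$, with probability at least $1-\delta$,*
$$\epsilon_\phi(\bar w_t,\bar q_t)\le C\,\frac{K\sqrt{\ln(\min\{m,t\}/\delta)}+\sqrt{\ln(m/\delta)}}{\sqrt t}.$$

Parts (a) and (b) of Theorem 1 cannot be improved, even for the primal error and a known horizon.

**Theorem 3.** *Let $K\ge1$, $m\ge2$, $t\ge1$ and $\delta\le1/16$. There are a Euclidean domain and a smooth loss, satisfying Assumptions 2–4 with $DG\le K$, that have the following property. For every algorithm that maps $t$ rounds to a point $\widehat w$, there are distributions with convex risks under which*
$$\Pr\big[\epsilon_{\rm p}(\widehat w)\ge c_0\min\{1,\varrho(t,\delta)\}\big]>\delta.$$

**Remark 2.** Taking $\delta=1/16$ gives the matching lower bound in expectation. The term $K\ln(1/\delta)/t$ can dominate. For example, it does when $\ln(1/\delta)=K^2$, $m\le1/\delta$ and $K^3\le t\ll K^4$. Corollary 5(a) shows that this term disappears from the primal error when the individual losses are convex. So convex risks and convex losses have different minimax rates at high confidence.

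## 4 Stochastic Approximation of MERO with Fast Rates

We now let the guarantee depend on the instance.

### 4.1 Preliminaries

Let $w_i^*$ minimize $R_i$.

**Assumption 5.** There are $\sigma\ge0$ and $\beta\ge1$ such that, for all $i$ and $w$,
$$\mathbb E_{z\sim P_i}\big(\ell(w;z)-\ell(w_i^*;z)\big)^2\le\sigma^2+\beta\,\mathcal E_i(w).$$

Under Assumption 4 this always holds with $\sigma=\beta=1$. The case $\sigma=0$ is the Bernstein condition.

We use two online algorithms. The first is any deterministic learner $\mathcal A$ on $\mathcal W$ with regret at most $\mathcal R_t\ge0$ after $t$ steps, for every $t$ and every sequence of convex combinations of the functions $\ell(\cdot\,;z)$.

The second is the parameter-free algorithm AdaHedge. For gains $a_j\in[-1,1]^m$, Theorem 6 of de Rooij et al. (2014) bounds its regret by $2\sqrt{Q\ln m}+2(\frac43\ln m+2)$, where $Q$ is the sum of the variances of $a_j$ under its weights $q_j$. In particular,
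$$\max_i\sum_{j\le t}a_{j,i}-\sum_{j\le t}\langle q_j,a_j\rangle\le2\sqrt{\widehat Q\ln m}+9\ln m,\qquad\widehat Q=\sum_{j\le t}\sum_iq_{j,i}a_{j,i}^2.\tag{6}$$

### 4.2 A Single-Loop Approach

> **Algorithm 2.** Keep copies $\mathcal A_0,\dots,\mathcal A_m$ of $\mathcal A$ and one copy of AdaHedge. In round $j$:
> 1. Obtain $w_j$ from $\mathcal A_0$, $w_j^{(i)}$ from $\mathcal A_i$, and $q_j$ from AdaHedge. Draw $\mathbf z_j$.
> 2. Give $\sum_iq_{j,i}\ell(\cdot\,;z_j^{(i)})$ to $\mathcal A_0$, and give $\ell(\cdot\,;z_j^{(i)})$ to $\mathcal A_i$.
> 3. Give the gains $a_{j,i}=\ell(w_j;z_j^{(i)})-\ell(w_j^{(i)};z_j^{(i)})$ to AdaHedge.
>
> At round $t$, report $\bar w_t=\frac1t\sum_{j\le t}w_j$ and $\bar q_t=\frac1t\sum_{j\le t}q_j$.

The layout follows Algorithm 1 of Zhang et al. (2024). Their reference models are averaged iterates, and their analysis bounds the largest bias in every round. Our reference models are the current iterates $w_j^{(i)}$, which may be poor in any given round. This suffices because the $q_j$-weighted bias enters the analysis with a favorable sign. It also cancels the variance that the reference models add.

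**Theorem 4.** *Under Assumptions 1, 4 and 5, for each $t$ and $\delta$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\epsilon_{\rm p}(\bar w_t)\le C\left(\frac{\mathcal R_t}t+\sqrt{\frac{(\sigma^2+\beta\phi^*)L}t}+\frac{\beta L}t\right).$$
*The bound holds for all $t$ simultaneously if $L$ is replaced by $L+\ln\ln(3t)$. The algorithm is not given $\sigma$, $\beta$, $\phi^*$ or $\delta$.*

**Corollary 5.** *Let Assumptions 1–4 hold. For a suitable $\mathcal A$ and each $t$, each of the following holds with probability at least $1-\delta$.*

*(a) If the losses are convex, then $\epsilon_{\rm p}(\bar w_t)\le C(K+\sqrt L)/\sqrt t$.*

*(b) If $\mathcal W\subset\mathbb R^d$ and the losses are $\alpha$-exp-concave with $\alpha\le1$, then*
$$\epsilon_\phi(\bar w_t,\bar q_t)\le C\left(\sqrt{\frac{\phi^*L}{\alpha t}}+\frac{d\ln((2+K)t)+L}{\alpha t}\right).$$

*(c) If the norm is Euclidean and the losses are $\lambda$-strongly convex, then with $\beta=\max\{1,2G^2/\lambda\}$,*
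$$\epsilon_{\rm p}(\bar w_t)\le C\left(\sqrt{\frac{\beta\phi^*L}t}+\frac{\beta(L+\ln t)}t\right).$$

**Remark 3.** Part (b) covers the squared and logistic losses on bounded domains. When the distributions share a minimizer, it replaces the $1/\sqrt t$ rate in (2) by $(\ln t)/t$. For any $\phi^*$, the leading term contains none of $d$, $D$ and $G$. For squared-loss classes of dimension $d$, the corresponding term of Agarwal and Zhang (2022) grows as $\sqrt d$.

**Theorem 6.** *Consider $\mathcal W=[-1,1]$, $z\in\{\pm1\}$ and $\ell(w;z)=(w-z)^2/4$. Let $\delta\le1/16$, $t\ge L$ and $s\in[0,1/8]$. For every algorithm that maps $t$ rounds to a point $\widehat w$, there are distributions with $s\le\sqrt{\phi^*}\le s+\frac1{16}\sqrt{L/t}$ under which*
$$\Pr\Big[\epsilon_{\rm p}(\widehat w)\ge c_0\big(\sqrt{\phi^*L/t}+L/t\big)\Big]>\delta.$$

This loss is $\frac12$-exp-concave and $\frac12$-strongly convex. Hence both terms involving $L$ in Corollary 5(b) and (c) are necessary.

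## 5 Analysis

We use Azuma's inequality in the following form. A sum of $n$ martingale differences bounded by $1$ in absolute value exceeds $x>0$ with probability at most $e^{-x^2/(2n)}$.

### 5.1 Proof of Theorems 1 and 2

#### 5.1.1 The Best Replica

Let $\zeta$ be a random element. Let $f_1,\dots,f_n$ be measurable functions with $|f_j|\le1$ and $\mathbb Ef_j(x_1,\dots,x_{j-1},\zeta)=0$ for all $x_1,\dots,x_{j-1}$. Fill $n$ blocks with $k$ independent copies of $\zeta$ each. If replica $b$ picks $\zeta_1^b,\dots,\zeta_n^b$, put $S^b=\sum_jf_j(\zeta_1^b,\dots,\zeta_j^b)$.

**Lemma 1.** *For $p\in(0,1/2]$, we have $\Pr[\min_{b\le M}S^b>nh]\le p$ in each of the following cases:*

*(i) $h=\sqrt{2\ln(1/p)/n}$;*

*(ii) $h=4/\sqrt n+4\ln(3/p)/n$, provided that $k=12r$ for an integer $r\ge1$ and $M\ge18r^2(3/p)^{2/r}$.*

Case (i) is Azuma's inequality for one replica. Case (ii) is proved in Appendix A.

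#### 5.1.2 Analysis of One Epoch

Fix $n,k,M$ and $\delta$. Put $p=\delta/(10M\mu)$, let $h$ be any value that Lemma 1 allows for this $p$, and define
$$\rho=\frac{5K}{\sqrt n}+6Kh+8\sqrt{\frac{\ln(mM/p)}n}.$$
For $c\in[0,1]^m$, let
$$\epsilon_c(w,q)=\max_i[R_i(w)-c_i]-V(q)+\langle q,c\rangle.$$
Then $|\epsilon_c-\epsilon_\phi|\le2\max_i|c_i-R_i^*|$.

**Lemma 2.** *For fixed $q$, $\Pr[\widehat V(q)>V(q)+\rho]\le2p$ and $\Pr[\widehat V(q)<V(q)-\rho]\le p/m$.*

**Lemma 3.** *Run Stage 2 with any fixed $c\in[0,1]^m$. With probability at least $1-2p$, some replica satisfies $\epsilon_c(\bar w^b,\bar q^b)\le\rho$.*

Both lemmas are proved in Appendix A. A union bound over all $m$ calls in Stage 1 would require $p\le\delta/m$, and would add $K(\ln m)/n$ to the rate. The next proof avoids that union bound.

**Lemma 4.** *With probability at least $1-\delta$, the output of the epoch has $\epsilon_\phi\le7\rho$.*

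*Proof.* **Ideal offsets.** Let $\mathcal B=\{i:c_i>R_i^*+\rho\}$. By Lemma 2, $\Pr[i\in\mathcal B]\le2p\le1/2$. For $i\notin\mathcal B$, put $\tilde c_i=c_i$. For $i\in\mathcal B$, draw $\tilde c_i$ independently from the law of $c_i$ conditioned on $c_i\le R_i^*+\rho$.

Whether or not $i\in\mathcal B$, the variable $\tilde c_i$ has this same conditional law. The coordinates are independent, so the vector $\tilde c$ is independent of $\mathcal B$. Moreover, $\tilde c\le c$ and $\tilde c_i\le R_i^*+\rho$. Lemma 2 also gives $\Pr[\tilde c_i<R_i^*-\rho]\le2p/m$. Therefore
$$\Pr\big[\max_i|\tilde c_i-R_i^*|>\rho\big]\le2p.\tag{7}$$

**Coupling.** Let the *ideal run* be Stages 2 and 3 with $\tilde c$ in place of $c$, using the same rounds, Gumbel variables and picks as the actual run. Let $I$ be the set of indices selected as the maximizer in some instance of (4) or (5) in the ideal run. Then $|I|\le\min\{m,M(n+1)\}\le M\mu$. The set $I$ is a function of $\tilde c$ and the randomness of Stages 2 and 3, so it is independent of $\mathcal B$. Hence
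$$\Pr[I\cap\mathcal B\ne\emptyset]\le2pM\mu.\tag{8}$$

Suppose that $I\cap\mathcal B=\emptyset$. Passing from $\tilde c$ to $c$ leaves the scores of indices in $I$ unchanged and can only lower the other scores. By induction on $j$, every maximizer in (4) stays the same, and so do all the pairs $(\bar w^b,\bar q^b)$. The maximum in (5) is unchanged for the same reason. The term $\widehat V(\bar q^b)$ is unchanged, and so is $\langle\bar q^b,c\rangle$, because $\bar q^b$ is supported on $I$. Thus the two runs return the same pair.

**The ideal run.** Condition on $\tilde c$. By Lemma 3, except with probability $2p$, some replica has $\epsilon_{\tilde c}\le\rho$. Now condition also on Stage 2. By Hoeffding's inequality, except with probability $p$, every $\widehat R_i(\bar w^b)$ is within $\rho$ of $R_i(\bar w^b)$. By Lemma 2, except with probability $3pM$, every $\widehat V(\bar q^b)$ is within $\rho$ of $V(\bar q^b)$.

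On these events, $|\widehat\epsilon_b-\epsilon_{\tilde c}(\bar w^b,\bar q^b)|\le2\rho$ for all $b$. The selected pair therefore has $\epsilon_{\tilde c}\le5\rho$, and (7) gives $\epsilon_\phi\le7\rho$. Including (8), the total failure probability is at most $p(2M\mu+3M+5)\le\delta$. ∎

Since $\ln(mM/p)\le C\ln(mM/\delta)$, Lemma 4 and Lemma 1(i) show that, for any $k$, $M$ and $\delta$, with probability at least $1-\delta$,
$$\epsilon_\phi\le C\,\frac{K\sqrt{\ln(M\mu/\delta)}+\sqrt{\ln(mM/\delta)}}{\sqrt n}.\tag{9}$$

Now take the parameters of Theorem 1, and apply Lemma 4 with $\delta=\delta_n$. Because $r\ge4$,
$$M^{1-2/r}\ge M^{1/2}\ge18r^2(30\mu/\delta_n)^{2/r}.$$
This is the condition $M\ge18r^2(3/p)^{2/r}$ of Lemma 1(ii). Also $\ln M\le C_r\ln(\mu/\delta_n)$ and $\ln\mu\le\ln(n+1)\le\sqrt n$, so $h\le C_r(1/\sqrt n+\ln(1/\delta_n)/n)$. We conclude that
$$\Pr[\epsilon_\phi>C_r\,\varrho(n,\delta_n)]\le\delta_n.\tag{10}$$

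#### 5.1.3 The Anytime Bounds

If no epoch has ended by round $t$, then $t<3k+2$ and the claims follow from $\epsilon_\phi\le1$. Otherwise the last completed epoch satisfies $t/(4(3k+2))<n<t$.

Theorem 2 now follows from (9), and Theorem 1(b) follows from (10). For Theorem 1(c), take a union bound in (10), using $\sum_n\delta_n\le\delta$. The additional $\ln\ln$ term in $K\ln(1/\delta_n)/n$ is $O(K/\sqrt n)$.

For Theorem 1(a), note that $\varrho(n,1/\mu)\le C(K+\sqrt{\ln m})/\sqrt n$. It remains to bound the contribution of the failure event in (10), which has probability at most $1/\mu$.

If $\mu=n+1$, this contribution is at most $1/n$. If $\mu=m$, apply (9) at every confidence level, keeping $M$ fixed. Since $\ln M\le C_r\ln m$, integrating the tail gives $\mathbb E\epsilon_\phi^2\le C_r(K+1)^2(\ln m)/n$. By Cauchy–Schwarz, the contribution is at most
$$C_r(K+1)\sqrt{\frac{\ln m}{mn}}\le\frac{C_r(K+1)}{\sqrt n}.\qquad∎$$

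### 5.2 Proof of Theorem 4

Let $x_j\in[-1,1]$ be an adapted sequence, and let $0<\eta\le1$. With probability at least $1-p$, for all $t$,
$$\sum_{j\le t}(x_j-\mathbb E_{j-1}x_j)\le\eta\sum_{j\le t}\mathbb E_{j-1}x_j^2+\frac{\ln(1/p)}\eta.\tag{11}$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E_{j-1}e^{\eta x_j}\le\exp(\eta\mathbb E_{j-1}x_j+\eta^2\mathbb E_{j-1}x_j^2)$, and Ville's inequality applies.

Set $L'=\ln(3m/\delta)$ and $v=\sigma^2+\beta\phi^*$. The following deterministic quantities are used only in the analysis:
$$\eta=\min\Big\{\frac1{5\beta},\sqrt{\frac{L'}{tv}}\Big\},\qquad\theta=\eta\beta\le\frac15,\qquad\kappa=\eta t\sigma^2+\frac{L'}\eta,\qquad\Xi=\mathcal R_t+\kappa+\theta t\phi^*.$$
If $v=0$, take $\eta=1/(5\beta)$. Then
$$\Xi=\mathcal R_t+\eta tv+L'/\eta\le\mathcal R_t+2\sqrt{tvL'}+5\beta L'.\tag{12}$$

Let $w^*$ solve (1), and put $\xi_{j,i}(w)=\ell(w;z_j^{(i)})-\ell(w_i^*;z_j^{(i)})$. With sums over $j\le t$ and $i\in[m]$, define
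$$\widehat X_i=\sum_j\xi_{j,i}(w_j),\quad\widehat Y=\sum_{j,i}q_{j,i}\xi_{j,i}(w_j),\quad\widehat Z=\sum_{j,i}q_{j,i}\xi_{j,i}(w_j^{(i)}),\quad\widehat U=\sum_{j,i}q_{j,i}\xi_{j,i}(w^*).$$
Let $X_i,Y,Z,U$ be the same sums with $\mathcal E_i$ in place of $\xi_{j,i}$. They are nonnegative, and $U\le t\phi^*$.

**Concentration.** By Jensen's inequality and Assumption 5, each summand indexed by $j$ has conditional second moment at most $\sigma^2$ plus $\beta$ times its conditional mean. We apply (11) a total of $m+4\le3m$ times. With probability at least $1-\delta$,
$$\widehat X_i\ge(1-\theta)X_i-\kappa\ \ \text{for all }i,\qquad\widehat Y\ge(1-\theta)Y-\kappa,\qquad\widehat Z\ge(1-\theta)Z-\kappa,$$
$$\widehat U\le(1+\theta)U+\kappa,\qquad\widehat Q\le8t\sigma^2+4\beta(Y+Z)+L'.$$
For the last bound, use (11) with parameter $1$ and $x_j=\sum_iq_{j,i}a_{j,i}^2\in[0,1]$, together with $a_{j,i}^2\le2\xi_{j,i}(w_j)^2+2\xi_{j,i}(w_j^{(i)})^2$.

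**Regret bounds.** The guarantee of $\mathcal A_0$ gives
$$\widehat Y\le\widehat U+\mathcal R_t\le U+\Xi\le t\phi^*+\Xi.\tag{13}$$
Hence $Y\le\frac54(t\phi^*+2\Xi)$, and so $4\theta Y\le7\Xi$. The right side of (6) is at most
$$H:=\eta\widehat Q+\frac{\ln m}\eta+9\ln m\le4\theta(Y+Z)+11\kappa.$$
The guarantee of $\mathcal A_i$ gives $\sum_j\xi_{j,i}(w_j^{(i)})\le\mathcal R_t$. Since $a_{j,i}=\xi_{j,i}(w_j)-\xi_{j,i}(w_j^{(i)})$, inequality (6) yields $\widehat X_i\le\mathcal R_t+\widehat Y-\widehat Z+H$. Therefore
$$(1-\theta)X_i\le\widehat Y+\mathcal R_t+13\kappa+4\theta Y-(1-5\theta)Z\le\widehat Y+20\Xi.$$
The last step drops the term in $Z$, which is nonpositive. By (13), $X_i\le\frac54(t\phi^*+21\Xi)$, so $\theta X_i\le7\Xi$. Consequently,
$$\max_iX_i\le\widehat Y+27\Xi\le t\phi^*+28\Xi.\tag{14}$$
Convexity gives $\mathcal E_i(\bar w_t)\le X_i/t$, and (12) proves the bound.

For the simultaneous bound, recall that (11) holds for all $t$ at once. On each range $2^s\le t<2^{s+1}$, use confidence parameter $\delta/(2(s+1)^2)$ and the value of $\eta$ for $t=2^s$. Then take a union bound over $s$. ∎

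### 5.3 Proof of Corollary 5

Convexity, $\alpha$-exp-concavity and $\lambda$-strong convexity are all preserved by convex combinations of functions.

**(a)** Take $\sigma=\beta=1$, and let $\mathcal A$ be mirror descent restarted with doubling horizons. By (3), $\mathcal R_t\le6K\sqrt t$. The term $L/t$ is absorbed, since the claim is trivial for $L>t$.

**(c)** Online gradient descent has $\mathcal R_t=\frac{G^2}{2\lambda}(1+\ln t)$ (Hazan et al., 2007). Assumption 5 holds with $\sigma=0$, because $G^2\|w-w_i^*\|^2\le2G^2\mathcal E_i(w)/\lambda$.

**(b)** Continuous exponential weights has $\mathcal R_t=\frac d\alpha(1+\ln(t+1))$ (Hazan et al., 2007). Exp-concavity and the inequality $\ln\cosh y\ge\frac25y^2$ for $|y|\le\frac12$ give
$$\ell\big(\tfrac{w+u}2;z\big)\le\tfrac12\big(\ell(w;z)+\ell(u;z)\big)-\tfrac\alpha{10}\big(\ell(w;z)-\ell(u;z)\big)^2.$$
Take expectations under a mixture $\sum_iq_iP_i$, and let $u$ minimize $R_q$. Since $R_q(\frac{w+u}2)\ge R_q(u)$,
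$$\sum_iq_i\,\mathbb E_{P_i}\big(\ell(w;z)-\ell(u;z)\big)^2\le\tfrac5\alpha\big(R_q(w)-R_q(u)\big).\tag{15}$$
In particular, Assumption 5 holds with $\sigma=0$ and $\beta=5/\alpha$. This bounds the primal error, and it remains to bound the duality gap.

For $w\in\mathcal W$, define
$$\widehat A(w)=\sum_{j,i}q_{j,i}\big[\ell(w^*;z_j^{(i)})-\ell(w;z_j^{(i)})\big],\qquad A(w)=t\big[R_{\bar q_t}(w^*)-R_{\bar q_t}(w)\big],$$
$$T(w)=\sum_{j,i}q_{j,i}\,\mathbb E_{P_i}\big(\ell(w^*;z)-\ell(w;z)\big)^2.$$
The domain has a $1/(Gt)$-net of size at most $(1+3Kt)^d$. Apply (11) with parameter $\alpha/10$ at every net point. Moving to the nearest net point changes $A$ and $\widehat A$ by at most $1$, and $T$ by at most $2$. So, with probability at least $1-\delta$, all $w\in\mathcal W$ satisfy
$$\widehat A(w)\ge A(w)-\tfrac\alpha{10}T(w)-\Xi',\qquad\Xi'=3+\tfrac{10}\alpha\big(d\ln(1+3Kt)+\ln(1/\delta)\big).$$

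Let $u$ minimize $R_{\bar q_t}$. By (15), $T(u)\le5A(u)/\alpha$, so $\widehat A(u)\ge A(u)/2-\Xi'$. The guarantee of $\mathcal A_0$ against the comparator $u$ gives
$$\widehat Y\le\widehat U-\widehat A(u)+\mathcal R_t\le U-A(u)/2+\Xi+\Xi'.$$
Put $X=\max_iX_i$. By (14), $X\le U-A(u)/2+28\Xi+\Xi'$. Since $U\le t\phi^*\le X$, it follows that $A(u)/2\le28\Xi+\Xi'$. Finally, $t\min_w\phi(w,\bar q_t)=U-A(u)$, so
$$t\,\epsilon_\phi(\bar w_t,\bar q_t)\le X-U+A(u)\le2(28\Xi+\Xi').$$
Replacing $\delta$ by $\delta/2$ and using (12) completes the proof. ∎

### 5.4 Proof of Theorem 6

If $P_i$ has mean $\theta_i$, then $\mathcal E_i(w)=(w-\theta_i)^2/4$. Suppose the smallest interval containing the means has midpoint $x$ and half-length $y$. Then
$$\phi^*=y^2/4,\qquad\epsilon_{\rm p}(w)=\sqrt{\phi^*}\,|w-x|+(w-x)^2/4.\tag{16}$$

Let $\epsilon=\frac14\min\{1,\sqrt{L/t}\}$. In instance $0$, take $\theta_m=-2s$ and $\theta_i=2s$ for $i<m$. In instance $i\in[m-1]$, raise $\theta_i$ to $2s+\epsilon$. The midpoint is $0$ in instance $0$ and $\epsilon/2$ in the others. In all instances, $s\le\sqrt{\phi^*}\le s+\epsilon/4$.

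Let $Q_i$ be the law of the data in instance $i$, and let $\bar Q$ be the average of $Q_1,\dots,Q_{m-1}$. Under $Q_0$, the likelihood ratios $dQ_i/dQ_0$ are independent, each with second moment at most $(1+\frac43\epsilon^2)^t$. Hence
$$\chi^2(\bar Q\|Q_0)\le\frac2me^{4t\epsilon^2/3}\le\frac2m\sqrt{m/\delta}.$$

Suppose that $\Pr[|\widehat w-x|\ge\epsilon/4]\le\delta$ in every instance. The event $F=\{\widehat w\ge\epsilon/4\}$ then has $Q_0(F)\le\delta$ and $\bar Q(F)\ge1-\delta$. By Cauchy–Schwarz,
$$(7/8)^2\le\big(\bar Q(F)-Q_0(F)\big)^2\le\delta\,\chi^2(\bar Q\|Q_0)\le2\sqrt{\delta/m}<1/2,$$
which is a contradiction. By (16), in some instance,
$$\Pr\big[\epsilon_{\rm p}(\widehat w)\ge\sqrt{\phi^*}\,\epsilon/4+\epsilon^2/64\big]>\delta.\tag{17}$$
This holds for every $t$, and it gives the theorem when $t\ge L$. ∎

### 5.5 Proof of Theorem 3

We give one construction for each of the three terms of $\varrho$ and use the one whose term is largest. In all three, $\nu(w)=\|w\|_2^2/2$. In the second and third, $P_2,\dots,P_m$ are point masses at a sample with constant loss, so that $\epsilon_{\rm p}=\mathcal E_1$.

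**The term $\sqrt{L/t}$.** The loss of Theorem 6 has $DG\le1$. Apply (17) with $s=1/8$.

**The term $K/\sqrt t$.** This is the standard hypercube argument (cf. Agarwal et al., 2012). Let $d=\lfloor8K^2\rfloor$, $\mathcal W=[-1,1]^d$ and $\ell(w;z)=(1-\langle z,w\rangle)/2$ for $z\in\{0,\pm e_1,\dots,\pm e_d\}$. Then $DG=\sqrt{d/8}\le K$.

Put $\epsilon^2=\min\{1/4,d/(6t)\}$. For $u$ uniform on $\{\pm1\}^d$, let $P_1(\pm e_j)=(1\pm\epsilon u_j)/(2d)$. Then
$$\mathcal E_1(w)=\frac\epsilon{2d}\sum_j(1-u_jw_j)\in[0,\epsilon].$$
Flipping $u_j$ changes the law of the data by Kullback–Leibler divergence at most $3t\epsilon^2/d\le1/2$. Pinsker's inequality gives $\mathbb E[u_j\widehat w_j]\le1/2$, so $\mathbb E\,\mathcal E_1(\widehat w)\ge\epsilon/4$. Hence $\Pr[\mathcal E_1(\widehat w)\ge\epsilon/8]\ge1/7>\delta$ for some $u$.

**The term $K\ln(1/\delta)/t$.** Let $d=2^{t+1}$ and $\mathcal W=\{w\in\mathbb R_+^d:\sum_jw_j\le1\}$, so that $D^2=1/2$. Define
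$$\psi(x)=x-(1-e^{-Kx})/K.$$
For $x\ge0$, we have $0\le\psi(x)\le x$ and $0\le\psi'(x)\le\min\{1,Kx\}$. Apart from the constant-loss sample, a sample is either a sign vector $z\in\{\pm1\}^d$ or an index $u\in[d]$, with
$$\ell(w;z)=\tfrac12\Big(1-\sum_jz_j\psi(w_j)\Big),\qquad\ell(w;u)=\tfrac12e^{-Kw_u}.$$
Both losses lie in $[0,1]$. Since $\sum_j\psi'(w_j)^2\le K$, their gradients have norm at most $K/2$.

Put $\epsilon=\min\{1/2,K\ln(1/\delta)/(4t)\}$ and $\pi=\epsilon/K\le1/2$. In instance $u$, the distribution $P_1$ returns the index $u$ with probability $\pi$. Otherwise it returns independent signs, all unbiased except that $\mathbb Ez_u=\epsilon/(1-\pi)\le1$. The nonlinear parts of the risk cancel:
$$R_1(w)=\tfrac12\big[1-\epsilon\psi(w_u)-\pi(1-e^{-Kw_u})\big]=\tfrac12(1-\epsilon w_u).$$
Thus $R_1$ is convex, and $\mathcal E_1(w)\ge\epsilon/4$ unless $w_u>1/2$.

The events $\{\widehat w_u>1/2\}$, $u\in[d]$, are disjoint. Choose $u$ so that its event has probability at most $1/d$ when the algorithm receives $t$ uniform sign vectors. In instance $u$, no index is drawn with probability $(1-\pi)^t\ge e^{-2\pi t}\ge\sqrt\delta$. Conditionally on that, the data have density at most $2^t$ with respect to uniform sign vectors. So $\widehat w_u>1/2$ has conditional probability at most $2^t/d=1/2$. Therefore
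$$\Pr[\mathcal E_1(\widehat w)\ge\epsilon/4]\ge\sqrt\delta/2>\delta.\qquad∎$$

## 6 Conclusion and Future Work

When each round supplies one sample per distribution, the minimax rate of MERO with convex risks and $K\ge1$ is $\min\{1,\varrho(t,\delta)\}$, and an anytime algorithm attains it. For curved losses, a single-loop algorithm attains fast rates with a dimension-free leading term.

Our results are theoretical, and we have not optimized the constants in Theorem 1. We do not know whether its rate can be reached with $O(m)$ gradient evaluations per round when the losses are non-convex. We also leave open whether the $\ln t$ factors in the lower-order terms of Corollary 5 can be removed.

## Appendix A Supporting Lemmas

### A.1 Proof of Lemma 1(ii)

We track a potential averaged over all $k^n$ sequences of picks. We show that it is unlikely to become small, and deduce that many sequences have a small sum.

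**Step 1: a negative moment.** Let $Y_1,\dots,Y_k$ be i.i.d. with mean zero and $|Y_l|\le1/4$. We claim that
$$\mathbb E\Big(\frac1k\sum_{l=1}^k(1+Y_l)^2\Big)^{-r}\le1.\tag{18}$$
First let $r=1$, so $k=12$. Write $U$ for the average and $v=\mathbb EY_1^2\le1/16$. Then $U\ge9/16$ and $\mathbb EU=1+v$. Since $|2Y_1+Y_1^2|\le\frac94|Y_1|$,
$$\mathbb E(U-1)^2\le v^2+\tfrac1{12}\cdot\tfrac{81}{16}v\le\tfrac{31}{64}v.$$
The identity $1/U=1-(U-1)+(U-1)^2/U$ now gives $\mathbb E[1/U]\le1-v+\frac{31}{36}v\le1$.

For general $r$, split the variables into $r$ groups of twelve, with independent averages $U_1,\dots,U_r$. By the AM–GM inequality, $(\frac1r\sum_gU_g)^{-r}\le\prod_gU_g^{-1}$. Taking expectations proves (18).

**Step 2: the potential stays large.** Let
$$\Psi(s)=\ln\big(1+e^{\sqrt n-s/4}\big).$$
This function is positive, decreasing and convex. Its logarithmic derivative $\omega=\Psi'/\Psi$ satisfies $|\omega|\le1/4$, because $y/(1+y)\le\ln(1+y)$ for $y\ge0$. Hence, for $|x|\le1$,
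$$\Psi(s+x)\ge\Psi(s)\big(1+\omega(s)x\big)>0.$$

Denote the elements of block $j$ by $\zeta_{j,1},\dots,\zeta_{j,k}$. A path $\tau\in[k]^j$ selects a sequence $\zeta^\tau=(\zeta_{1,\tau_1},\dots,\zeta_{j,\tau_j})$. Let $S^\tau$ be the corresponding sum of $f_1,\dots,f_j$, and define
$$W_j=k^{-j}\sum_{\tau\in[k]^j}\Psi(S^\tau)^2,\qquad W_0=\Psi(0)^2\ge n.$$

Condition on the first $j-1$ blocks. Let $\pi$ be the probability distribution on $[k]^{j-1}$ proportional to $\Psi(S^\tau)^2$, and set
$$Y_l=\sum_\tau\pi(\tau)\,\omega(S^\tau)\,f_j(\zeta^\tau,\zeta_{j,l}).$$
Conditionally, the $Y_l$ are i.i.d., have mean zero, and are bounded by $1/4$ in absolute value. By Jensen's inequality,
$$\frac{W_j}{W_{j-1}}\ge\frac1k\sum_l\sum_\tau\pi(\tau)\big(1+\omega(S^\tau)f_j(\zeta^\tau,\zeta_{j,l})\big)^2\ge\frac1k\sum_l(1+Y_l)^2.$$
By (18), $W_j^{-r}$ is a supermartingale. Put $\Lambda=\ln(3/p)\ge\ln6$ and $a=e^{-\Lambda/r}\ge e^{-\Lambda}$. Markov's inequality gives
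$$\Pr[W_n<na]\le a^r=p/3.$$

**Step 3: many paths are good.** We split $W_n$ according to the value of $S^\tau$, and use the bound $\Psi(s)\le2\sqrt n+|s|/4$.

- Paths with $S^\tau>4\sqrt n+4\Lambda$ have $\Psi(S^\tau)^2\le e^{-2\Lambda}$. Together they contribute at most $na/6$.
- For a fixed path, Azuma's inequality gives $\mathbb E(S^\tau)^4\le16n^2$ and $\Pr[S^\tau<-4\sqrt{n\Lambda}]\le e^{-8\Lambda}$. By Cauchy–Schwarz, paths with $S^\tau<-4\sqrt{n\Lambda}$ contribute at most $\frac{25}4ne^{-4\Lambda}$ in expectation. By Markov's inequality, except with probability $p/3$, they contribute at most $\frac{25}4ne^{-3\Lambda}\le na/3$.
- Every remaining path has $\Psi(S^\tau)^2\le(2\sqrt n+\sqrt{n\Lambda})^2\le9n\Lambda$.

Except with probability $2p/3$, the remaining paths therefore contribute at least $na/2$. They then form at least a fraction $a/(18\Lambda)$ of all paths, and each has $S^\tau\le4\sqrt n+4\Lambda=nh$.

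Given the blocks, the replicas follow independent uniform paths. Since $\Lambda^2\le r^2e^{\Lambda/r}$, the assumption on $M$ implies $M\ge18\Lambda^2/a$. All replicas thus miss these paths with probability at most $\exp(-Ma/(18\Lambda))\le e^{-\Lambda}=p/3$. ∎

### A.2 Proof of Lemma 2

Let $u_*$ minimize $R_q$. For a replica with iterates $u_j$ and stochastic gradients $g_j$, put
$$f_j=\langle\nabla R_q(u_j)-g_j,\;u_j-u_*\rangle/(6K).$$
These terms satisfy the hypotheses of Lemma 1. By convexity and (3), the average iterate $\bar u^b$ of replica $b$ satisfies
$$R_q(\bar u^b)-V(q)\le\frac{3K}{2\sqrt n}+\frac{6KS^b}n.$$
Except with probability $p$, the best replica therefore has excess risk at most $3K/(2\sqrt n)+6Kh$.

The validation rounds are independent of the replicas. By Hoeffding's inequality, any one estimate deviates from its mean in a given direction by more than $\sqrt{\ln(mM/p)/n}$ with probability at most $p/(mM)$. Applying this to the best replica proves the first claim. Applying it to all $M$ replicas, whose risks are at least $V(q)$, proves the second. ∎

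### A.3 Proof of Lemma 3

Fix a replica. Write $a_{j,i}=\ell(w_j;z_j^{(i)})-c_i$ and $\bar a_{j,i}=R_i(w_j)-c_i$. Both lie in $[-1,1]$. By convexity,
$$n\,\epsilon_c(\bar w^b,\bar q^b)\le\max_i\sum_j(\bar a_{j,i}-\bar a_{j,i_j})+\max_{w\in\mathcal W}\sum_j\big[R_{i_j}(w_j)-R_{i_j}(w)\big].\tag{19}$$

**The first term.** Given the replica's past, the Gumbel-max rule (4) draws $i_j$ independently of $\mathbf z_j$ from the exponential weights $q_{j,i}\propto\exp(\eta_q\sum_{s<j}a_{s,i})$. The regret bound for these weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled to $[-1,1]$) is
$$\max_i\sum_j\big(a_{j,i}-\langle q_j,a_j\rangle\big)\le\frac{\ln m}{\eta_q}+\frac{\eta_qn}2=\frac32\sqrt{n\ln m}.$$
For each $i$, the terms $(\bar a_{j,i}-\bar a_{j,i_j})-(a_{j,i}-\langle q_j,a_j\rangle)$ are martingale differences bounded by $4$. Apply Azuma's inequality with a union bound over $i$ and the replicas. Except with probability $p$, the first term of (19) is at most $8\sqrt{n\ln(mM/p)}$ for every replica.

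**The second term.** Let $d_j=\nabla R_{i_j}(w_j)-g_j$, so that $\|d_j\|_*\le2G$. Let $y_j$ be the mirror descent sequence driven by the $d_j$. For every $w\in\mathcal W$, convexity and two applications of (3) give
$$\sum_j\big[R_{i_j}(w_j)-R_{i_j}(w)\big]\le\sum_j\langle g_j,w_j-w\rangle+\sum_j\langle d_j,y_j-w\rangle+\sum_j\langle d_j,w_j-y_j\rangle\le\tfrac92K\sqrt n+6KS^b,$$
where $S^b$ is the sum of $f_j=\langle d_j,w_j-y_j\rangle/(6K)$. The points $w_j$ and $y_j$ depend only on earlier picks, and $i_j$ is conditionally independent of $\mathbf z_j$. So Lemma 1 applies with $\zeta=(\mathbf z,\gamma)$. Except with probability $p$, some replica has $S^b\le nh$.

For that replica, the right side of (19) is at most $n\rho$. ∎
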